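# A single-letter formula for the regret of prediction with noisy expert advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the losses of $m$ experts are seen only through a noisy channel, the best achievable regret over $n$ rounds depends on that channel. For memoryless noise acting independently on each expert, the minmax regret is shown to equal $n\,\omega(\frac{\log m}{n})$ up to a factor between $\max\{1/10,\,1-\sqrt{2/\log m}\}$ and $1$. Here $\omega$ is a single-letter Kullback–Leibler modulus of the channel. The formula is thus exact to first order as $m\to\infty$, uniformly over horizons and channels, and the order of the error term is optimal. It yields the leading constants for the canonical noise models, shows that $\sqrt n$ regret is equivalent to unbiased estimability of the losses, and reveals an iterated-logarithm penalty under Cauchy noise.

## 1 Introduction

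In prediction with expert advice, a decision maker repeatedly spreads weight over $m\ge2$ experts and is compared with the single expert that turns out best. With exact feedback and losses in $[0,1]$, regret $\sqrt{(n/2)\log m}$ is achievable over $n$ rounds, and the constant is asymptotically optimal [Cesa-Bianchi et al., 1997]. This paper gives an equally precise answer when the feedback is noisy.

Let $\mathcal X\subseteq[0,1]$ be a Borel set of possible losses. An adversary fixes $\ell_1,\dots,\ell_n\in\mathcal X^m$. At each time $t\in[n]$:

- The decision maker uses the past outputs $c^{t-1}$ to choose a distribution $p_t$ on $[m]$, and suffers the unobserved loss $\langle p_t,\ell_t\rangle$.
- For each expert $j$, it receives $c_{tj}\sim W_{\ell_{tj}}$. Here $W=(W_x)_{x\in\mathcal X}$ is a known channel with a Polish output space. Given the losses, all outputs are independent.

The regret and the minmax regret are

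$$\mathrm{Reg}(p,W,\ell^n)=\sum_{t=1}^n\langle \mathsf E[p_t],\ell_t\rangle-\min_{j}\sum_{t=1}^n\ell_{tj},\qquad \mathrm{Reg}(W)=\inf_p\sup_{\ell^n}\mathrm{Reg}(p,W,\ell^n).\tag{1}$$

Bhatt and Kostina [2024] proved two general bounds. Their Theorem 1 assumes an unbiased loss estimator with mean square error at most $\mathsf{MSE}$, and gives, for every $\alpha>0$,

$$\mathrm{Reg}(W)\le\frac{\log m}{\alpha}+\alpha n(1+\mathsf{MSE})+(\text{a term depending on the estimator's tail}).\tag{2}$$

Their Theorem 2 gives, for large $n$,

$$\mathrm{Reg}(W)=\Omega\Big(\sqrt{n\log(m/4)/\eta}\Big),\tag{3}$$

where $\eta$ is the strong data processing constant of $W$ on the inputs $\{0,1\}$. The two bounds have the same order for several channels, but not for all. Bhatt and Kostina ask for the minmax regret of an arbitrary memoryless channel, for the figure of merit that governs it, and for a link between estimation error and testing error. We answer these questions for component-wise independent noise, the class for which (3) is stated.

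Logarithms are natural. We write $Pg=\int g\,dP$. A distribution $\mu$ on $\mathcal X$ has mean $\bar\mu$ and output law $\mu W$.

We call $W$ *dominated* if all $W_x$ are absolutely continuous with respect to one probability measure. We call it *regular* if it is dominated, or if $\mathcal X$ is compact and $x\mapsto W_x$ is weakly continuous. Discrete channels and channels with densities are dominated, and every additive noise channel on $[0,1]$ is regular.

### 1.1 Main results

**Definition 1** *The modulus of $W$ at rate $r\ge0$ is*

$$\omega(r)=\sup\{\bar\nu-\bar\mu:\ D(\mu W\|\nu W)\le r\},\tag{4}$$

*where $\mu$ and $\nu$ range over distributions on $\mathcal X$.*

Thus $\omega(r)$ is the largest advantage an expert can have while revealing at most $r$ nats per round. Since $D$ is jointly convex, (4) is a convex program, and $\omega$ is concave and nondecreasing.

Theorems 1 and 2 show that for **every regular channel, every $n\ge1$ and every $m\ge2$**,

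$$\boxed{\ \max\Big\{\frac1{10},\,1-\sqrt{\frac{2}{\log m}}\Big\}\;n\,\omega\Big(\frac{\log m}{n}\Big)\ \le\ \mathrm{Reg}(W)\ \le\ n\,\omega\Big(\frac{\log m}{n}\Big).\ }\tag{5}$$

No unbiased estimator, moment bound or tail condition is assumed. The two sides agree to first order as $m\to\infty$, even if $n$ and $W$ vary with $m$. The order $1/\sqrt{\log m}$ of the relative error cannot be improved (Proposition 4).

For long horizons, the modulus is governed by an estimation problem. For $\beta\ge0$, let

$$v_\beta=\inf\Big\{\sup_xW_x(f-a)^2:\ a\in\mathbb R,\ \sup_x|W_xf-x|\le\beta\Big\},\tag{6}$$

with $\inf\emptyset=\infty$. In particular, $v_0$ is the least worst-case second moment of an unbiased estimator about a fixed centre. For a fixed dominated channel with $0<v_0<\infty$, Theorem 3 gives

$$\mathrm{Reg}(W)\sim\sqrt{2v_0\,n\log m}\qquad\text{as } m\to\infty \text{ and } n/\log m\to\infty.\tag{7}$$

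If $v_0=\infty$, the regret is not $O(\sqrt n)$ for any $m$. In the limit (7), we obtain the following.

| Channel | $\mathcal X$ | $\mathrm{Reg}(W)\sim$ |
|---|---|---|
| Binary symmetric, crossover $\theta<1/2$ | $\{0,1\}$ | $\sqrt{n\log m/(2(1-2\theta)^2)}$ |
| Binary erasure, probability $\mathsf e<1$ | $\{0,1\}$ | $\sqrt{n\log m/(2(1-\mathsf e))}$ |
| Gaussian noise, variance $\sigma^2$ | $[0,1]$ | $\sqrt{(2\sigma^2+1/2)\,n\log m}$ |
| Uniform noise on $[-\sigma,\sigma]$, $\sigma\ge1/2$ | $[0,1]$ | $\sqrt{\sigma\,n\log m}$ |
| Cauchy noise, scale $\sigma$ | $[0,1]$ | $\frac{2\sigma}{\pi}\sqrt{2n\log m\cdot\log\log(n/\log m)}$ |

In the last row, no unbiased estimator has bounded mean square error, so (2) gives nothing, and (3) has the wrong order in $n$.

### 1.2 Related work

Weissman and Merhav [2001] studied the prediction of individual sequences from noisy observations. Resler and Mansour [2019] found the order of the regret under bit flips. The closest work is that of Bhatt and Kostina [2024, 2025], whose bounds match up to constants for particular channels, including the first four in the table.

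For heavy-tailed losses, Moulin et al. [2025] obtain regret of order $\sqrt{n\log m}$ from a second-moment bound alone, and Shibukawa and Ito [2026] determine the order under weaker moment bounds. Those results concern the worst case over a moment class rather than a given channel. Wu et al. [2023] characterize noisy online classification by a Hellinger gap when one hypothesis is always correct.

Our problem is a partial monitoring game. For such games, Lattimore [2022] identifies the exponent of $n$ through an information ratio, leaving constants and subpolynomial factors undetermined. The idea of choosing the update of exponential weights by a convex program, and analyzing it by minimax duality, is due to Lattimore and Szepesvári [2020] and Lattimore and György [2021]. We use it here. In our setting the program reduces to one scalar function, shared by all experts and rounds, and its value has a matching converse.

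Moduli of continuity determine the risk of estimating a linear functional up to constants [Donoho and Liu, 1991, Juditsky and Nemirovski, 2009, Polyanskiy and Wu, 2019]. Dual descriptions of unbiased estimation go back to Barankin [1949]. Definition 1 and Theorem 3 follow this tradition.

Our converse uses the standard ensemble with one planted expert, as do Bhatt and Kostina [2024], but replaces Fano's inequality by the argument of Arimoto [1973]. Mixing two laws to bound their likelihood ratio is also a familiar device; see, for example, Yang and Barron [1999]. Lemma 2 is the quantitative form that makes the converse uniform over channels.

### 1.3 Organization

Section 2 states the upper bound in (5), applies it to the channels above, and then proves it. Section 3 does the same for the lower bound and derives (7). Section 4 discusses what remains open. Three supporting proofs appear in the appendices.

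## 2 Achievability

We run exponential weights on a function $g$ of the channel output:

$$p^g_{tj}\propto\exp\Big(\sum_{s<t}g(c_{sj})\Big).\tag{8}$$

The function need not estimate the loss. It only has to satisfy the following inequality.

**Definition 2** *Let $\lambda>0$ and $b\ge0$. A measurable function $g$, bounded below and with $\sup_xW_xe^g<\infty$, is a $(\lambda,b)$-score if*

$$x-x'\le\lambda\big(W_{x'}g-W_xe^g+1\big)+b\qquad\text{for all }x,x'\in\mathcal X.\tag{9}$$

**Lemma 1** *If $g$ is a $(\lambda,b)$-score, then $\mathrm{Reg}(p^g,W,\ell^n)\le\lambda\log m+nb$ for every $\ell^n$.*

**Proof.** Write $p=p^g$ and fix $j$. Since $\log z\le z-1$,

$$\log\frac{p_{t+1,j}}{p_{tj}}=g(c_{tj})-\log\sum_ip_{ti}e^{g(c_{ti})}\ge g(c_{tj})-\sum_ip_{ti}e^{g(c_{ti})}+1.$$

Take the conditional expectation given $c^{t-1}$. Apply (9) with $x=\ell_{ti}$ and $x'=\ell_{tj}$, and average over $i\sim p_t$. This gives

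$$\langle p_t,\ell_t\rangle-\ell_{tj}\le\lambda\,\mathsf E\Big[\log\frac{p_{t+1,j}}{p_{tj}}\,\Big|\,c^{t-1}\Big]+b.\tag{10}$$

Take expectations and sum over $t$, using $p_{1j}=1/m$ and $p_{n+1,j}\le1$. ■

Scores are related to the modulus by the variational formula

$$D(P\|Q)=\sup_g\{Pg-Qe^g+1\}.\tag{11}$$

The supremum may be taken over bounded continuous functions, or over all measurable functions for which both integrals are finite. This is the Donsker–Varadhan formula [Dupuis and Ellis, 1997, Lemma 1.4.3], written before optimizing the additive constant in $g$. Averaging (9) over $x\sim\nu$ and $x'\sim\mu$ shows that every $(\lambda,b)$-score satisfies

$$\omega(r)\le\lambda r+b\qquad\text{for all }r\ge0.\tag{12}$$

The achievability theorem says that the best score attains this limit.

**Theorem 1** *Let $W$ be regular. For every $r>0$ and $w>\omega(r)$, there is a bounded $(\lambda,b)$-score with $\lambda r+b\le w$. Consequently, for all $n\ge1$ and $m\ge2$,*

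$$\mathrm{Reg}(W)\le n\,\omega\Big(\frac{\log m}{n}\Big).$$

A good estimator, when one exists, gives an explicit score. The construction resembles the Prod update of Cesa-Bianchi et al. [2007] and the influence function of Catoni [2012]. It rests on an inequality of Delyon [2009].

**Proposition 1** *Suppose that $|W_xf-x|\le\beta$ and $W_x(f-a)^2\le V$ for all $x$. For $\alpha>0$, put $h=\alpha(a-f)$. Then $g=\log(1+h+h^2/3)$ is a $(1/\alpha,\ 2\beta+\alpha V/2)$-score. In particular, for $r>0$,*

$$\omega(r)\le2\beta+\sqrt{2rv_\beta}.\tag{13}$$

**Proof.** We have $1+h+h^2/3\ge1/4$, so $g$ is bounded below. Also $g\ge h-h^2/6$: the difference vanishes at $h=0$, and its derivative in $h$ is $h^3/(9+9h+3h^2)$. Therefore

$$W_{x'}g\ge\alpha(a-x'-\beta)-\frac{\alpha^2V}6,\qquad W_xe^g-1\le\alpha(a-x+\beta)+\frac{\alpha^2V}3.$$

Subtracting gives (9). For (13), use (12) with $\alpha=\sqrt{2r/V}$ and let $V\downarrow v_\beta$. ■

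**Remark 1 (Dependent noise)** Lemma 1 uses only the conditional law of each output separately. Hence Theorem 1 allows arbitrary dependence between the noises of different experts.

Likewise, consider any memoryless vector channel with unbiased estimates $\widehat\ell_{tj}$. The same two proofs, with $h=\alpha(\frac12-\widehat\ell_{tj})$ and $V=\frac14+\mathsf{MSE}$, give regret at most

$$\frac{\log m}{\alpha}+\alpha n\Big(\frac18+\frac{\mathsf{MSE}}2\Big).$$

This improves (2) in its full generality and has no tail term.

### 2.1 Application of Theorem 1 to canonical channel models

Theorem 1 and (13) give $\mathrm{Reg}(W)\le\sqrt{2v_0n\log m}$ for all $n$ and $m$. In the bounds on $v_0$ below, we take $a=1/2$.

#### 2.1.1 Binary symmetric channel

The estimator $f(c)=\frac12+\frac{c-1/2}{1-2\theta}$ is unbiased, and $(f-\frac12)^2$ is constant. Hence $v_0\le\frac1{4(1-2\theta)^2}$.

#### 2.1.2 Binary erasure channel

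Let $f=\frac12$ on an erasure and $f(c)=\frac12+\frac{c-1/2}{1-\mathsf e}$ otherwise. This estimator is unbiased and gives $v_0\le\frac1{4(1-\mathsf e)}$.

#### 2.1.3 Additive noise channels

**Gaussian noise.** The choice $f(c)=c$ gives $v_0\le\sigma^2+\frac14$.

**Uniform noise.** We use the estimator of Bhatt and Kostina [2024],

$$f(c)=\tfrac12+\sigma\big(\mathbb 1\{c>\sigma\}-\mathbb 1\{c<1-\sigma\}\big).$$

For $\sigma\ge\frac12$ the two events are disjoint, with probabilities $\frac{x}{2\sigma}$ and $\frac{1-x}{2\sigma}$. So $f$ is unbiased and $v_0\le\sigma/2$.

**Cauchy noise.** Here some bias is unavoidable. Appendix B determines the cost of reducing it.

**Proposition 2** *For $\mathcal X=[0,1]$ and additive Cauchy noise of scale $\sigma$,*

$$v_\beta=\Big(\frac{4\sigma^2}{\pi^2}+o(1)\Big)\log\log\frac1\beta\qquad\text{as }\beta\downarrow0.$$

Taking $\beta=r$ in (13) yields

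$$\omega(r)^2\le\Big(\frac{8\sigma^2}{\pi^2}+o(1)\Big)\,r\log\log\frac1r\qquad\text{as } r\downarrow 0.\tag{14}$$

### 2.2 Proof of Theorem 1

We use the minimax theorem of Sion [1958] in the following form. Consider a real function on the product of two convex subsets of topological vector spaces, one of them compact. If it is concave and upper semicontinuous in the maximizing variable, and convex and lower semicontinuous in the minimizing variable, then the supremum and infimum can be interchanged.

Let $\lambda_0\ge0$ be a supergradient of $\omega$ at $r$, and put $\phi=\omega(r)-\lambda_0r\ge0$. Choose $\lambda>\lambda_0$ so close to $\lambda_0$ that $b:=w-\lambda r>\phi$. Since $\omega(s)\le\phi+\lambda s$ for all $s\ge0$,

$$\bar\nu-\bar\mu-\lambda D(\mu W\|\nu W)\le\phi\qquad\text{for all }\mu,\nu.\tag{15}$$

Define

$$F(\mu,\nu;g)=\bar\nu-\bar\mu-\lambda\big((\mu W)g-(\nu W)e^g+1\big).$$

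This function is affine in $(\mu,\nu)$ and convex in $g$. It suffices to find a bounded $g$ with $\sup_{\mu,\nu}F\le b$, because point masses then give (9).

*Compact input and weakly continuous channel.* Let $g$ range over the bounded continuous functions, with the supremum norm. The pairs $(\mu,\nu)$ form a weakly compact set, and $F$ is continuous in each variable. By (11) and (15),

$$\inf_g\sup_{\mu,\nu}F=\sup_{\mu,\nu}\inf_gF\le\phi<b.$$

*Dominated channel.* Let $Q_0$ be a dominating probability measure. Choose $\delta\in(0,\frac12)$ with $\phi/(1-2\delta)<b$, and set

$$\mathcal G=\{g\in L^2(Q_0):|g|\le\log(1/\delta)\}.$$

This set is convex and weakly compact. On $\mathcal G$, the function $F$ is norm-continuous by bounded convergence. Being convex, it is also weakly lower semicontinuous. In $(\mu,\nu)$, it is continuous for total variation.

Given $(\mu,\nu)$, let $\xi=(\mu+\nu)/2$ and

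$$(\mu',\nu')=(1-2\delta)(\mu,\nu)+2\delta(\xi,\xi).$$

Then $\delta\nu'\le\mu'\le\nu'/\delta$, so $g^*=\log\frac{d(\mu'W)}{d(\nu'W)}$ has a version in $\mathcal G$. This function attains (11) for the pair $(\mu'W,\nu'W)$. Hence $F(\mu',\nu';g^*)\le\phi$ by (15). Moreover,

$$F(\xi,\xi;g^*)=\lambda\,(\xi W)(e^{g^*}-1-g^*)\ge0.$$

Since $F$ is affine in the pair, $(1-2\delta)F(\mu,\nu;g^*)\le\phi$. Thus $\sup_{\mu,\nu}\inf_{\mathcal G}F\le\phi/(1-2\delta)<b$, and the minimax theorem supplies the required $g$.

Finally, take $r=(\log m)/n$. Lemma 1 bounds the regret by $n(\lambda r+b)=nw$. Let $w\downarrow\omega(r)$. ■

## 3 Converse

To match Theorem 1, one good expert must stay hidden for almost the whole game while revealing nearly $\log m$ nats. This calls for a strong converse, which we obtain from a Rényi divergence of order above one. Such a divergence can be infinite even when the KL divergence is small. The next lemma shows that a little mixing removes the difficulty, with constants that do not depend on the laws.

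**Lemma 2** *Let $P,Q$ be probability measures and $0<\delta<1$. Put $s=2\delta/(1-\delta)$ and $Q_\delta=(1-\delta)Q+\delta P$. Then*

$$\int\Big(\frac{dP}{dQ_\delta}\Big)^{1+s}dQ_\delta\le1+s(1-\delta^2)D(P\|Q).\tag{16}$$

**Proof.** For $z>0$, let

$$\psi(z)=1+s\delta(1-\delta)(z-1)-s(1-\delta^2)\log z-\big((1-\delta)z+\delta\big)^{-s}.$$

Then $\psi(1)=\psi'(1)=0$. Using $(s+1)(1-\delta)^2=1-\delta^2$ and $s+2=2/(1-\delta)$, we find

$$\psi''(z)=s(1-\delta^2)\Big[z^{-2}-\big((1-\delta)z+\delta\big)^{-2/(1-\delta)}\Big].$$

This is nonnegative because $(1-\delta)z+\delta\ge z^{1-\delta}$. Hence $\psi\ge0$.

We may assume that $D(P\|Q)<\infty$. Let $Z=(dP/dQ)^{-1}$, which is positive and finite $P$-almost surely. Then $\mathsf E_PZ\le1$ and $-\mathsf E_P\log Z=D(P\|Q)$. The left side of (16) equals $\mathsf E_P((1-\delta)Z+\delta)^{-s}$. So (16) follows from $\mathsf E_P\psi(Z)\ge0$. ■

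**Theorem 2** *For every channel $W$, every $n\ge1$, every $m\ge2$ and every strategy $p$,*

$$\sup_{\ell^n}\mathrm{Reg}(p,W,\ell^n)\ge\max\Big\{\frac1{10},\,1-\sqrt{\frac2{\log m}}\Big\}\;n\,\omega\Big(\frac{\log m}{n}\Big).$$

**Remark 2 (Strong data processing)** Suppose that $0,1\in\mathcal X$. For $\mu=\mathrm{Bern}(\frac12-\epsilon)$ and $\nu=\mathrm{Bern}(\frac12)$, we have $D(\mu W\|\nu W)\le4\eta\epsilon^2$. Thus $\omega(r)\ge\frac12\min\{1,\sqrt{r/\eta}\}$, and Theorem 2 implies (3).

To evaluate the converse, we reverse Proposition 1 by extracting an estimator from a score.

**Proposition 3** *If $W$ is regular, $r>0$ and $\beta>\omega(r)/2$, then $v_\beta\le\omega(r)^2/(2r)$.*

**Proof.** Take $w\in(\omega(r),2\beta)$ and a bounded score $g$ from Theorem 1. Put

$$h=\operatorname{sign}(g)\sqrt{2(e^g-1-g)}.$$

The functions $z^2/2$, $e^z-1-z$ and $(e^z-1)^2/2$ vanish at zero, and their derivatives satisfy $z\le e^z-1\le e^z(e^z-1)$. They are therefore in increasing order for $z\ge0$ and in decreasing order for $z\le0$. Taking signed square roots gives $g\le h\le e^g-1$.

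Let

$$a_-=\inf_x\{x+\lambda W_xg\},\qquad a_+=\sup_x\{x+\lambda W_x(e^g-1)\}.$$

By (9), $a_+-a_-\le b$. Set $a=(a_-+a_+)/2$ and $f=a-\lambda h$. Since $x+\lambda W_xh\in[a_-,a_+]$, we have $|W_xf-x|\le b/2<\beta$. Furthermore,

$$W_x(f-a)^2=2\lambda^2\,W_x(e^g-1-g)\le2\lambda b\le\frac{(\lambda r+b)^2}{2r}\le\frac{w^2}{2r}.$$

Let $w\downarrow\omega(r)$. ■

Propositions 1 and 3 lead to an identity between the testing quantity $\omega$ and the estimation quantity $v_0$. The limiting argument is in Appendix A.

**Theorem 3** *For every dominated channel,*

$$\sup_{r>0}\frac{\omega(r)^2}{2r}=\lim_{r\downarrow0}\frac{\omega(r)^2}{2r}=v_0\in[0,\infty].$$

*Hence (7) holds when $0<v_0<\infty$. For each fixed $m$, the minmax regret is $O(\sqrt n)$ if and only if the loss has an unbiased estimator with uniformly bounded mean square error.*

The error term in Theorem 2 has the right order already for the binary symmetric channel, as Appendix C shows.

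**Proposition 4** *Let $W=\mathrm{BSC}(\theta)$ with $0<\theta<\frac12$. Fix $0<r<D(W_0\|W_1)$ and let $m=\lceil e^{rn}\rceil$. Then, as $n\to\infty$,*

$$\mathrm{Reg}(W)=\Big(1-\Theta\big(1/\sqrt{\log m}\big)\Big)\,n\,\omega\Big(\frac{\log m}n\Big).$$

### 3.1 Application of Theorem 2 to canonical channel models

By (7), the first four rows of the table follow once the bounds on $v_0$ in Section 2.1 are shown to be equalities. Let $q_0,q_1$ be densities of $W_0,W_1$. An unbiased $f$ satisfies $\int(f-a)(q_1-q_0)=1$. The Cauchy–Schwarz inequality with weight $(q_0+q_1)/2$ then gives

$$v_0\ge\frac1S,\qquad S=\int\frac{2(q_1-q_0)^2}{q_0+q_1}.\tag{17}$$

#### 3.1.1 Binary symmetric channel

Here $S=4(1-2\theta)^2$, so $v_0=\frac1{4(1-2\theta)^2}$.

#### 3.1.2 Binary erasure channel

Here $S=4(1-\mathsf e)$, so $v_0=\frac1{4(1-\mathsf e)}$.

#### 3.1.3 Additive noise channels

**Gaussian noise.** The Gaussian location family with mean in $[0,1]$ is complete, so $f(c)=c$ is the only unbiased estimator up to null sets. Hence $v_0=\sigma^2+\min_a\max_x(x-a)^2=\sigma^2+\frac14$.

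**Uniform noise.** The densities $q_0$ and $q_1$ differ on two intervals of length one, so $S=2/\sigma$ and $v_0=\sigma/2$.

**Cauchy noise.** By (14), $\omega(r)<r^{1/3}$ for small $r$. Propositions 2 and 3 with $\beta=r^{1/3}$ show that (14) is an asymptotic equality. Now (5) gives the last row of the table. For fixed $m$, it also gives $\mathrm{Reg}(W)=\Theta(\sqrt{n\log\log n})$.

### 3.2 Proof of Theorem 2

Write $L=\log m$ and $r=L/n$. Fix $\mu,\nu$ with $D(\mu W\|\nu W)\le r$ and $\Delta:=\bar\nu-\bar\mu\ge0$. For $\delta\in(0,1)$, draw the losses as follows.

- Choose $J$ uniformly from $[m]$.
- Given $J$, draw all losses independently: those of expert $J$ from $\mu$, and the others from $(1-\delta)\nu+\delta\mu$.

Given $J$, the vector $\ell_t$ is independent of $c^{t-1}$, and expert $J$ has a mean advantage of $(1-\delta)\Delta$. Comparing with expert $J$ therefore gives

$$\sup_{\ell^n}\mathrm{Reg}(p,W,\ell^n)\ge(1-\delta)\Delta\sum_{t=1}^n\big(1-\mathsf E[p_{tJ}]\big).\tag{18}$$

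Let $P=\mu W$ and $Q=\nu W$, with $s$ and $Q_\delta$ as in Lemma 2. Write $\mathsf E_0$ for expectation when all outputs are i.i.d. with law $Q_\delta$. Relative to this law, $c^{t-1}$ has conditional density

$$\Lambda_j=\prod_{u<t}\frac{dP}{dQ_\delta}(c_{uj})$$

given $J=j$. By independence and Lemma 2, $\mathsf E_0\Lambda_j^{1+s}\le e^{s(t-1)r}$. Put $\rho=s/(1+s)=2\delta/(1+\delta)$. Then

$$\mathsf E[p_{tJ}]=\frac1m\mathsf E_0\sum_jp_{tj}\Lambda_j\overset{(a)}\le\frac1m\mathsf E_0\Big(\sum_j\Lambda_j^{1+s}\Big)^{\frac1{1+s}}\overset{(b)}\le\frac1m\big(me^{s(t-1)r}\big)^{\frac1{1+s}}=e^{-\rho r(n-t+1)},$$

where (a) bounds a weighted average by the largest $\Lambda_j$, and (b) is Jensen's inequality. The sum of these bounds over $t$ is at most $\int_0^ne^{-\rho ru}\,du$. Substituting in (18) and taking the supremum over $(\mu,\nu)$ yields

$$\sup_{\ell^n}\mathrm{Reg}(p,W,\ell^n)\ge(1-\delta)\Big(1-\frac{1-e^{-\rho L}}{\rho L}\Big)\,n\,\omega(r).\tag{19}$$

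It remains to choose $\delta$. For $\delta=1/3$ we have $\rho=1/2$. The prefactor in (19) increases with $L\ge\log2$, so it is at least

$$\frac23\Big(1-\frac{2-\sqrt2}{\log2}\Big)>\frac1{10}.$$

For $\delta=1/\sqrt{2L}$, which is less than one, the prefactor is at least

$$1-\delta-\frac{1-\delta^2}{2\delta L}\ge1-\sqrt{\frac2L}.\qquad■$$

## 4 Discussion

The modulus $\omega$ determines the minmax regret at every horizon, and its behaviour near zero is described by the estimation problem (6). When there are many experts, both players have simple strategies that are optimal to first order. The decision maker uses exponential weights with one fixed score, and the adversary plants one good expert among i.i.d. losses. By Remark 1, independent noise is also, to first order, the worst memoryless noise with given marginals.

For a fixed small $m$, the bounds (5) determine the regret only within a factor of ten. The converse also requires all experts to be observed through independent copies of one channel. A matching formula for correlated noise, for channels that differ across experts, or for channels with memory remains open.

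## A Proof of Theorem 3

Taking $\beta=0$ in (13) gives $\omega(r)^2/(2r)\le v_0$ for all $r>0$. Let $V=\liminf_{r\downarrow0}\omega(r)^2/(2r)$. We must show that $v_0\le V$, and may assume $V<\infty$. Along a sequence attaining the limit inferior, $\omega(r)\to0$. Proposition 3 then gives $v_\beta\le V$ for every $\beta>0$.

Choose $f_k$ and $a_k$ such that $f_k$ has bias at most $1/k$, and $u_k=f_k-a_k$ satisfies $\sup_xW_xu_k^2\le V+1/k$. The $a_k$ are bounded, so we may assume $a_k\to a$. Then $W_xu_k\to x-a$ for every $x$.

A dominated family is dominated by some countable mixture $Q$ of its members [Halmos and Savage, 1949]. The $u_k$ are bounded in $L^2(Q)$. By weak compactness and Mazur's lemma, there are convex combinations $\tilde u_k$ of $u_k,u_{k+1},\dots$ that converge in $L^2(Q)$ to some $u$. A subsequence converges $Q$-almost surely, and hence $W_x$-almost surely for every $x$.

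By convexity, $W_x\tilde u_k^2\le V+1/k$. Uniform integrability gives $W_xu=x-a$, and Fatou's lemma gives $W_xu^2\le V$. Thus $u+a$ is unbiased and $v_0\le V$. The statements about regret follow from (5). ■

## B Proof of Proposition 2

Let $k_s(y)=s/(\pi(s^2+y^2))$, and let $K$ denote convolution with $k_\sigma$, so that $W_xf=Kf(x)$. Write $\|h\|^2=\int h^2k_\sigma$. We have $k_s*k_\sigma=k_{s+\sigma}\le\frac{s+\sigma}{\sigma}k_\sigma$, so Jensen's inequality gives

$$\int(Kh)^2k_s\le\frac{s+\sigma}\sigma\|h\|^2.\tag{20}$$

For $\tau>0$, put $\gamma=\pi/(2\tau)$. The function $T(z)=\tanh(\gamma z/2)$ maps the strip $|\mathrm{Im}\,z|<\tau$ conformally onto the unit disc. Below, $C$ and $\kappa$ denote positive constants depending only on $\sigma$ and $\tau$.

**Upper bound.** Fix $\tau>\sigma$. For a large integer $N$, set

$$u(z)=z\big(1-T(z)^{2N}\big),\qquad A=\frac{\log N}\gamma.$$

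For $z=x+iy$ with $|y|\le\sigma$,

$$1-|T(z)|^2=\frac{2\cos\gamma y}{\cosh\gamma x+\cos\gamma y}\ge\kappa e^{-\gamma|x|},\qquad|1-T(z)^2|=\frac2{\cosh\gamma x+\cos\gamma y}\le4e^{-\gamma|x|}.$$

For $|x|\le A$, the first estimate gives $|T|^{2N}\le\exp(-\kappa e^{\gamma(A-|x|)})$. For $|x|>A$, we use the second with $|1-T^{2N}|\le N|1-T^2|$. Together these yield

$$\big|u(z)-z\,\mathbb 1\{|x|\le A\}\big|\le C|z|\,e^{-\gamma||x|-A|}.\tag{21}$$

On the real line, define the bounded real function

$$f(y)=u(y+i\sigma)+u(y-i\sigma)-Ku(y).$$

By (21), $u$ decays exponentially in the strip $|\mathrm{Im}\,z|\le\sigma$. Shifting contours shows that the Fourier transform of $f$ is

$$\big(2\cosh\sigma\zeta-e^{-\sigma|\zeta|}\big)\hat u(\zeta)=e^{\sigma|\zeta|}\hat u(\zeta).$$

Since $K$ has multiplier $e^{-\sigma|\zeta|}$, we get $Kf=u$. The bias of $f$ on $[0,1]$ is therefore at most $T(1)^{2N}$. This is at most $\beta$ for $N=\lceil C\log(1/\beta)\rceil$.

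To bound the second moment, let $u_0(y)=y\,\mathbb 1\{|y|\le A\}$. Since $(y^2+\sigma^2)k_\sigma(y)$ is constant, (21) and (20) give $\|f-(2u_0-Ku_0)\|=O(1)$. With $Z\sim k_\sigma$, direct integration gives

$$Ku_0(y)=y\,\mathbb P(|y+Z|\le A)+\frac\sigma{2\pi}\log\frac{\sigma^2+(A-y)^2}{\sigma^2+(A+y)^2}.$$

The logarithm is $O(\log A)$ uniformly in $y$. The probability differs from $\mathbb 1\{|y|\le A\}$ by at most $\min\{1,\sigma/||y|-A|\}$, and the square of this bound has Lebesgue integral $O(1)$. Hence $\|Ku_0-u_0\|=O(\log A)$, and so $\|f-u_0\|=O(\log A)$.

Uniformly in $x\in[0,1]$, we have $k_\sigma(y-x)\le Ck_\sigma(y)$ and $W_xu_0^2=(2\sigma/\pi+o(1))A$. Taking $a=0$ in (6),

$$v_\beta\le\Big(\frac{2\sigma}\pi+o(1)\Big)A=\Big(\frac{4\sigma\tau}{\pi^2}+o(1)\Big)\log\log\frac1\beta.$$

Let $\tau\downarrow\sigma$.

**Lower bound.** Suppose that $f$ has bias at most $\beta$ and that $h=f-a$ satisfies $\sup_xW_xh^2\le V$. We may assume $V\le\log(1/\beta)$, since otherwise the bound already holds for small $\beta$. The input $x=0$ gives $\|h\|^2\le V$ and $|a|\le\beta+\sqrt V$.

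Fix $\tau<\sigma$. For $z=x+iy$ with $|y|\le\tau$ and real $t$,

$$|\sigma^2+(t-z)^2|\ge\sigma^2-\tau^2+(t-x)^2,\qquad\text{so}\qquad|k_\sigma(t-z)|\le C(1+x^2)k_\sigma(t).$$

Thus $Kh$ extends analytically to this strip, with $|Kh(z)|\le C(1+x^2)\sqrt V$. Consequently

$$H(z)=\frac{Kh(z)+a-z}{z^2+\sigma^2}$$

is analytic there and bounded by $M=C(1+\sqrt V)$. Taking $C\ge\sigma^{-2}$, we also have $|H|\le M\beta$ on $[0,1]$.

Transfer $H$ to the disc by $T$. Let $\chi$ be the harmonic measure of the slit $[0,T(1)]$ in the slit disc, extended by $1$ on the slit. The two-constants theorem [Ransford, 1995, Section 4.3], which is the maximum principle for $\log|H|$, gives

$$|H(z)|\le M\beta^{\chi(T(z))}.$$

Fix $R\in(T(1),1)$. The function $\chi$ is continuous and positive on $|\zeta|\le R$. On $R\le|\zeta|<1$, it dominates a positive multiple of $\log(1/|\zeta|)$, again by the maximum principle. Hence $\chi(\zeta)\ge\kappa(1-|\zeta|)$ throughout the disc. For real $x$ we have $1-|T(x)|\ge e^{-\gamma|x|}$, and so

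$$|H(x)|\le M\exp\big(-\kappa e^{-\gamma|x|}\log(1/\beta)\big).$$

Fix $\epsilon\in(0,1)$ and put $A=\frac{1-\epsilon}\gamma\log\log\frac1\beta$. Uniformly for $|x|\le A$,

$$|Kh(x)-(x-a)|\le(A^2+\sigma^2)M\exp\big(-\kappa(\log(1/\beta))^\epsilon\big)=o(1).$$

For fixed $s>0$, symmetry gives

$$\int_{-A}^A(x-a)^2k_s(x)\,dx\ge\int_{-A}^Ax^2k_s(x)\,dx=\Big(\frac{2s}\pi+o(1)\Big)A.$$

Combining the last two displays with (20), we obtain

$$V\ge\Big(\frac s{s+\sigma}\,(1-\epsilon)\,\frac{4\sigma\tau}{\pi^2}-o(1)\Big)\log\log\frac1\beta.$$

Let $s\to\infty$, $\epsilon\downarrow0$ and $\tau\uparrow\sigma$. ■

## C Proof of Proposition 4

Theorem 2 gives the lower bound on the regret. For the upper bound, we first construct an exactly optimal score.

The supremum in (4) is attained, and $r<D(W_0\|W_1)$, so $\omega(r)<1=\sup\omega$. A supergradient $\lambda$ of $\omega$ at $r$ is therefore positive. Put $b=\omega(r)-\lambda r<1$. We have $\omega(s)\le b+\lambda s$ for all $s$, while $\omega(s)/\sqrt s$ has a positive limit at zero by Theorem 3. Hence $b>0$.

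All log-likelihood ratios between output laws are bounded by $B=\log\frac{1-\theta}\theta$. The minimax argument of Section 2.2 thus applies on $\{|g|\le B\}$ without mixing, and by compactness it gives a $(\lambda,b)$-score $g$. This score is not constant, since (9) would otherwise force $b\ge1$.

Run $p=p^g$, and fix the losses and an expert $j$. Let $k=\lfloor\epsilon\sqrt n\rfloor$, where $\epsilon>0$ is chosen below, and let $N=n-k$. Summing (10) over the first $N$ rounds bounds the regret against $j$ by $\lambda\log m+Nb+\mathsf EY$, where

$$Y=\lambda\log p_{N+1,j}+\mathsf E\Big[\sum_{t>N}\big(\langle p_t,\ell_t\rangle-\ell_{tj}\big)\,\Big|\,c^N\Big].$$

Summing (10) over the remaining rounds shows that $Y\le kb$ always. We can do better when the log-odds

$$X=\log\frac{p_{N+1,j}}{1-p_{N+1,j}}=\sum_{t\le N}g(c_{tj})-\log\sum_{i\ne j}\exp\Big(\sum_{t\le N}g(c_{ti})\Big)$$

are far from zero. Put $\Gamma=2B+1/\lambda$.

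- If $X<-\Gamma k$, then $Y\le\lambda X+k\le0$.
- If $X>\Gamma k$, the log-odds stay above $k/\lambda$ until the end, since they move by at most $2B$ per round. The regret in round $t$ is at most $1-p_{tj}$, so $Y\le ke^{-k/\lambda}\le\lambda$.

The two terms of $X$ are independent. The first is a sum of $N$ independent bounded variables, each with variance $\theta(1-\theta)(g(1)-g(0))^2>0$. Conditioning on the second term and applying the Berry–Esseen theorem gives

$$\mathbb P(|X|\le\Gamma k)\le\frac{C(\Gamma k+1)}{\sqrt N},$$

where $C$ depends only on $\theta$ and $g$. For small $\epsilon$ and large $n$, this is at most $\frac12$. Hence $\mathsf EY\le kb/2+\lambda$.

Since $rn\le\log m\le rn+1$, we conclude that

$$\mathrm{Reg}(W)\le n\,\omega(r)-\frac{kb}2+2\lambda\le n\,\omega\Big(\frac{\log m}n\Big)-\Omega(\sqrt n).$$

The claim follows because $\omega\le1$ and $\log m=\Theta(n)$. ■
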